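# Density estimation with best basis selection: how many bases are needed?

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how the accuracy of best basis selection depends on the size of the library. The benchmark is the dyadic histogram, whose basis is selected from an exponentially large library of Haar bases. Consider the densities on $[0,1]^d$ which this histogram estimates at the rate $n^{-2r}$, logarithms aside. For fixed $d$ we prove that selection is unnecessary: thresholding in the tensor product Haar basis attains the same rate, with no additional logarithmic factor. When $d$ exceeds a multiple of $\log n$, the best single orthonormal basis attains only $n^{-r}$. The best library of $\exp(n^\mu)$ orthonormal bases then has the rate exponent $\max\{r(1+\mu),\,2r\mu/(1-2r)\}$, for $0\le\mu\le1-2r$.

**Mathematics Subject Classifications:** 62G07, 41A46
**Key Words:** Bernstein inequality, best basis selection, dyadic CART, high dimension, tensor product Haar basis.
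**Short title:** How many bases are needed?

# 1 Introduction

We observe $n$ independent random vectors with an unknown bounded density on $[0,1]^d$, and measure accuracy by the integrated squared error. The dyadic histogram of Klemelä (2006) chooses its partition, by penalized least squares, among those obtained by repeatedly halving rectangles. Each such partition carries an orthonormal Haar system. Choosing the partition thus amounts to choosing a basis, and the adaptivity of the estimator is usually attributed to this choice.

The number of bases involved is exponential in a power of $n$. We ask how many are needed. More precisely, suppose that we may design any library of $M$ orthonormal systems, select one of them with the help of the data, and threshold the empirical coefficients. How well can we estimate the densities which the dyadic histogram estimates well?

In fixed dimension one basis is enough. On any set of uniformly bounded densities where the dyadic histogram has the rate $(\log n/n)^{2r}$, $0<r<1/2$, thresholding in the tensor product Haar basis has this rate too. A comparison which loses powers of $\log n$ is easy to obtain. The difficulty in avoiding this loss is that the best partitions of different sizes need not be nested. We overcome it with a Bernstein inequality for the difference of two histograms with unrelated partitions.

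In high dimension the answer is different. Consider a rectangle obtained by halving the cube in $k$ distinct directions. Its indicator has $2^k$ nonzero tensor Haar coefficients, each of size $2^{-k}$. When $4^k$ is about $n$, all of them are lost in the noise. This causes an error of order $n^{-1/2}$, although a histogram needs only $k+1$ cells. We show that no other orthonormal basis escapes this effect: when $d$ exceeds a multiple of $\log n$, a single basis needs essentially the square of the sample size.

We also find the rates between one basis and the full library. In high dimension a library with $\log M=n^{o(1)}$ does not improve the exponent at all. The exponent then grows in two linear stages, as a function of $\log\log M/\log n$, and reaches that of the dyadic histogram at $\log M=n^{1-2r+o(1)}$.

The closest earlier work falls into four groups.

1. *Best basis selection and dyadic trees.* Best basis selection was introduced by Coifman and Wickerhauser (1992) and analyzed statistically by Donoho and Johnstone (1994). Donoho (1997) connected it with dyadic CART, and Klemelä (2006) treated multivariate densities. Further oracle inequalities for optimal trees are given by Blanchard, Schäfer, Rozenholc and Müller (2007), Akakpo (2012), and, in high dimension, Xu, Ghosh and Tan (2026). These papers analyze a given collection of bases or trees, whereas we optimize over the collection.

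2. *Tensor product bases.* Neumann and von Sachs (1997) and Neumann (2000) showed that one tensor product basis adapts to anisotropic smoothness. Temlyakov (2002) proved a corresponding result in approximation theory; see also Autin, Claeskens and Freyermuth (2015). We replace smoothness classes by the whole approximation class of dyadic histograms. The argument which identifies this class with the set of well estimated densities is that of Autin, Le Pennec, Loubes and Rivoirard (2010).

3. *Coefficients of piecewise constant functions.* Petrushev (2003) proved Bernstein inequalities within a fixed hierarchy of dyadic partitions. Lind and Petrushev (2017) treated non-nested planar splines under shape restrictions. Our Lemma 2 needs neither nestedness nor shape restrictions. We also use a localized form of the bound of Kushilevitz and Mansour (1993) for the $\ell_1$ norm of the Walsh coefficients of a decision tree.

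4. *Lower bounds for arbitrary bases.* Kashin (1985) and Donoho (1993) obtained bounds valid for every orthonormal basis from hypercubes contained in the function class. Such hypercubes are difficult for every estimator, so they cannot separate small libraries from large ones. Elbrächter and Petersen (2026) use near-orthogonality to separate dictionaries from neural networks. We use random trees and a fourth moment inequality, which is tensorized in the manner of Bonami (1970).

Section 2 defines the estimators and the libraries. Section 3 states and proves the rates. The oracle inequalities and two auxiliary lemmas are proved in the Appendices.

# 2 Estimators

Let $X^1,\ldots,X^n$ be the observations and $f$ their density. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L_2([0,1]^d)$, and $|R|$ for the volume of $R$. The estimators depend on a smoothing parameter $0<\alpha\le1/2$, and we put
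$$D=\lfloor\log_2\alpha^{-1}\rfloor .$$

## 2.1 Dyadic histogram

**Collection of partitions.** A *dyadic partition* $\mathcal P$ is the set of leaves of a finite binary tree with root $[0,1)^d$, in which each non-terminal rectangle is halved in one coordinate direction. The depth of a rectangle $R$ is $\log_2|R|^{-1}$, and the depth of $\mathcal P$ is the largest depth of its cells. Counting tree shapes and directions shows that there are at most $(4d)^{N-1}$ dyadic partitions with $N$ cells.

Let $f_{\mathcal P}$ be the function obtained by averaging $f$ over each cell. The histogram $\hat f_{\mathcal P}$ equals $\#\{i:X^i\in R\}/(n|R|)$ on the cell $R$. Among functions which are constant on the cells, it minimizes
$$\gamma_n(g)=\|g\|^2-\frac2n\sum_{i=1}^ng(X^i).$$

**Definition 1** (Dyadic histogram.) *Let $\hat{\mathcal P}$ minimize $\gamma_n(\hat f_{\mathcal P})+\alpha\,\#\mathcal P$ over dyadic partitions of depth at most $D$. The dyadic histogram is $\hat f_{\rm hist}=\hat f_{\hat{\mathcal P}}$.*

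Klemelä (2006) bounds the number of splits in each direction separately. We bound their sum, so that no knowledge of the anisotropy is required.

## 2.2 Series estimator

Adapting the terminology of Klemelä (2006), we call any finite orthonormal system $\mathcal B$ of functions with integral zero a *pre-basis*. Its elements need not be related to Haar functions. Write
$$\theta_\phi=\langle f,\phi\rangle,\qquad\hat\theta_\phi=\frac1n\sum_{i=1}^n\phi(X^i).$$
Minimizing $\gamma_n$ plus $\alpha$ times the number of terms, over expansions in $\mathcal B$, gives the thresholding estimator
$$\hat f_{\mathcal B}=1+\sum_{\phi\in\mathcal B:\ \hat\theta_\phi^2>\alpha}\hat\theta_\phi\,\phi .\tag{1}$$

**Definition 2** (Best basis estimator.) *A library $\mathcal L$ is a finite collection of pre-bases. A best basis estimator is an estimator $\hat f_{\hat{\mathcal B}}$, where $\hat{\mathcal B}\in\mathcal L$ is any measurable function of the observations.*

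## 2.3 Libraries of a given size

**Haar atoms.** For a dyadic interval $I$ of length $2^{-j}$, with halves $I^0$ and $I^1$, let
$$\chi_I=|I|^{-1/2}1_I,\qquad h_I=|I|^{-1/2}(1_{I^1}-1_{I^0}).$$
We assign depth $j$ to $\chi_I$ and depth $j+1$ to $h_I$. An *atom* is a tensor product of $d$ such functions, and its depth is the sum of their depths.

Let $\mathcal D$ be the set of atoms of depth at most $D$. There are at most $3^j$ univariate functions of depth $j$, and at most $(d+1)^D$ vectors of depths. Hence
$$\#\mathcal D\le(6d)^D,\qquad\|\phi\|_\infty\le\alpha^{-1/2}\quad(\phi\in\mathcal D).\tag{2}$$

**Two kinds of Haar systems.** Fix a generating tree for each dyadic partition $\mathcal P$. To a node $R=\prod_lR_l$ which is split in direction $l$, attach the atom with factor $h_{R_l}$ in that direction and factors $\chi_{R_{l'}}$ in the other directions. These atoms form a pre-basis $\mathcal B(\mathcal P)$ of size $\#\mathcal P-1$. Together with the constant, they span the functions which are constant on the cells of $\mathcal P$.

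For a dyadic rectangle $Q=\prod_lQ_l$, let $\mathcal H(Q)$ consist of the atoms whose $l$th factor is $\chi_{Q_l}$ or $h_I$ with $I\subset Q_l$, at least one factor being of the second kind. This is an orthonormal basis for the functions on $Q$ with integral zero. The *tensor product Haar basis* is $\mathcal H=\mathcal H([0,1)^d)$.

**Definition of the libraries.** For a partition of depth at most $D$, define the pre-basis
$$\bar{\mathcal B}(\mathcal P)=\mathcal B(\mathcal P)\cup\bigcup_{Q\in\mathcal P}\big(\mathcal H(Q)\cap\mathcal D\big).$$
Let $\mathcal L_N$ consist of those $\bar{\mathcal B}(\mathcal P)$ for which $\#\mathcal P\le N$. Then
$$\#\mathcal L_N\le(8d)^{N-1}.\tag{3}$$
The only member of $\mathcal L_1$ is $\mathcal H_D=\mathcal H\cap\mathcal D$. In $\mathcal L_N$ we use the selection rule
$$\hat{\mathcal B}=\operatorname{argmin}_{\mathcal B\in\mathcal L_N}\|\hat f_{\mathcal B}-\hat f_{\rm hist}\|.\tag{4}$$

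# 3 Rates of convergence

Let $\sigma>0$, $L>0$ and $B_\infty>1$. The class $\mathcal A=\mathcal A_\sigma(L,B_\infty)$ consists of the densities $f\le B_\infty$ on $[0,1]^d$ for which
$$\min_{\#\mathcal P\le N}\|f-f_{\mathcal P}\|\le LN^{-\sigma},\qquad N=1,2,\ldots,$$
where the minimum is over dyadic partitions. The smallest risk attainable with $M$ bases is
$$\mathcal R(M)=\inf_{\#\mathcal L\le M}\ \inf_{\hat{\mathcal B}}\ \sup_{f\in\mathcal A}E_f\|\hat f_{\hat{\mathcal B}}-f\|^2 .$$
The library and the selection rule may depend on $n$, $d$, $\alpha$ and the parameters of the class.

**The result.** Put
$$r=\frac{\sigma}{2\sigma+1},\qquad\beta=\frac1{2\sigma+1}=1-2r,$$
and measure the size of the library by
$$m=\log(eM),\qquad\bar m=\min\Big\{1+\frac{\log M}{\log(8d)},\ \alpha^{-\beta}\Big\}.$$
We assume that $n\ge2$ and
$$\alpha_n\le\alpha\le\frac12,\qquad\alpha_n=C_0\,\frac{\log(2d)\log n}{n},\tag{5}$$
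where $C_0$ is a sufficiently large constant, depending only on $B_\infty$.

**Theorem 1** *There are constants $\lambda,\Lambda>1$, depending only on $\sigma$, and $c,C>0$, depending only on $\sigma,L,B_\infty$, such that for all $n,d,M$ and all $\alpha$ satisfying (5),*
$$\mathcal R(M)\le C\min\Big\{\Lambda^d\alpha^{2r},\ (\alpha/\bar m)^r,\ \bar m^{-2\sigma}\Big\}\tag{6}$$
*and*
$$\mathcal R(M)\ge c\min\Big\{\lambda^d\alpha^{2r},\ (\alpha/m)^r,\ (m\log\alpha^{-1})^{-2\sigma}\Big\}.\tag{7}$$
*For comparison, the risk of the dyadic histogram on $\mathcal A$ is at most $C\alpha^{2r}$.*

Theorem 1 is proved in Sections 3.1 and 3.2. Substituting $\alpha=n^{-1+o(1)}$ gives the exponents.

**Corollary 1** *Let $n\to\infty$, with $\alpha=\alpha_n$, $\log(2d)=n^{o(1)}$ and $\log(eM)=n^{\mu+o(1)}$, where $0\le\mu\le\beta$. If $d=o(\log n)$, then $\mathcal R(M)=n^{-2r+o(1)}$. If $d\ge r\log n/\log\lambda$, then*
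$$\mathcal R(M)=\begin{cases}n^{-r(1+\mu)+o(1)},&0\le\mu\le\dfrac1{4\sigma+1},\\[3mm] n^{-2\sigma\mu+o(1)},&\dfrac1{4\sigma+1}\le\mu\le\dfrac1{2\sigma+1}.\end{cases}$$

In fixed dimension the comparison does not depend on the choice of a function class.

**Theorem 2** *Fix $d$ and $0<r<1/2$, and let $\alpha=\alpha_n$. Let $\mathcal F$ be any set of densities bounded by $B_\infty$, and suppose that*
$$\sup_{f\in\mathcal F}E_f\|\hat f_{\rm hist}-f\|^2=O\big((\log n/n)^{2r}\big).$$
*Then $\mathcal F\subset\mathcal A_\sigma(L,B_\infty)$ for some $L$, where $\sigma=r/(1-2r)$, and*
$$\sup_{f\in\mathcal F}E_f\|\hat f_{\mathcal H_D}-f\|^2=O\big((\log n/n)^{2r}\big).$$

Theorem 2 is proved in Section 3.3.

**Remark 1** (A single basis.) As $\alpha\to0$, we have $\mathcal R(1)=O(\alpha^{2r})$ if and only if $d$ stays bounded. When $\lambda^d\ge\alpha^{-r}$, the order of $\mathcal R(1)$ is exactly $\alpha^r$. In both cases the tensor product Haar basis is optimal up to a constant. For $\sigma\ge1/10$ the proof allows $\lambda=2^{2r/9}$, so the second case holds as soon as $d\ge4.5\log_2n$.

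**Remark 2** (Scope of the lower bound.) The proof gives one density for which the loss is at least the right side of (7), for every sample and every basis in the library. Thus even a selection rule which knows $f$ cannot do better. The proof needs only $0<\alpha\le1/2$.

With $\alpha=1/n$ it also bounds the risk of $1+\sum_\phi w_\phi\hat\theta_\phi\phi$, for nonrandom weights which may depend on $f$. Indeed, the density satisfies $f\ge1/2$, so that $\operatorname{Var}\hat\theta_\phi\ge1/(2n)$. Therefore $E(w_\phi\hat\theta_\phi-\theta_\phi)^2\ge\frac23\theta_\phi^2$ whenever $\theta_\phi^2\le1/(4n)$, and (21) below applies.

**Remark 3** (Limits of the results.) The constants $\lambda$ and $\Lambda$ differ, so the exponent is not determined when $d$ is a small multiple of $\log n$. The dependence on $m$ is sharp up to logarithmic factors. Theorem 2 compares the two estimators at the same penalty, of order $\log n/n$. Akakpo (2012) showed that dyadic trees also admit penalties of order $1/n$, and we do not claim that term-by-term thresholding matches this further logarithmic gain.

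## 3.1 Proof of the upper bound

In Sections 3.1 and 3.2, the constants $c,C,C_1,C_2,\ldots$ do not depend on $n,d,\alpha$ or $M$. We first give the steps of the proof and then prove the inequality used in Step 2.

Let $f\in\mathcal A$, and let $N_1=2^a$ be the largest power of two not exceeding $\bar m$. By (3), the library $\mathcal L_{N_1}$ has at most $M$ members. Also $N_1\le\alpha^{-\beta}$, and thus $a\le D$.

**Step 1.** *(Reduction to approximation.)* Define
$$K_0(f,u)=\min_{\mathcal P}\big\{\|f-f_{\mathcal P}\|^2+u\,\#\mathcal P\big\},\qquad u>0,$$
with no restriction on the depth, and
$$\begin{aligned}K(f,\mathcal B)&=\min_{S\subset\mathcal B}\big\{\operatorname{dist}(f-1,\operatorname{span}S)^2+\alpha\,\#S\big\}\\&=\operatorname{dist}(f-1,\operatorname{span}\mathcal B)^2+\sum_{\phi\in\mathcal B}\min\{\theta_\phi^2,\alpha\}.\end{aligned}$$
The first expression shows that
$$K(f,\mathcal B)\le2\|f-g\|^2+2K(g,\mathcal B).\tag{8}$$

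Let $\mathcal P'$ be obtained by cutting the tree of $\mathcal P$ at depth $D$. Then $f_{\mathcal P'}=f_{\mathcal P}$ outside at most $\#\mathcal P$ cells of volume $2^{-D}\le2\alpha$. Hence
$$\|f-f_{\mathcal P'}\|^2\le\|f-f_{\mathcal P}\|^2+2B_\infty^2\alpha\,\#\mathcal P.\tag{9}$$

The next lemma is of a standard type. We prove it in Appendix A, because we need constants which are free of $d$.

**Lemma 1** *Assume (5), and let $f$ be any density bounded by $B_\infty$. For every pre-basis $\mathcal B\subset\mathcal D$,*
$$E_f\|\hat f_{\mathcal B}-f\|^2\le3K(f,\mathcal B)+\alpha.$$
*With $C_1=7(1+2B_\infty^2)$ we have also*
$$E_f\|\hat f_{\rm hist}-f\|^2\le C_1K_0(f,\alpha),\qquad P_f\big(\alpha\,\#\hat{\mathcal P}\le C_1K_0(f,\alpha)\big)\ge\tfrac34 .$$

Taking a best partition with at most $\lceil\alpha^{-\beta}\rceil$ cells gives $K_0(f,\alpha)\le C\alpha^{2r}$. This proves the assertion of Theorem 1 about the dyadic histogram.

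The rule (4) satisfies $\|\hat f_{\hat{\mathcal B}}-f\|\le\|\hat f_{\mathcal B}-f\|+2\|\hat f_{\rm hist}-f\|$ for every $\mathcal B\in\mathcal L_{N_1}$. Therefore
$$E_f\|\hat f_{\hat{\mathcal B}}-f\|^2\le C\min_{\mathcal B\in\mathcal L_{N_1}}K(f,\mathcal B)+C\alpha^{2r}.$$
Each of the three terms in (6) is at least $\alpha^{2r}$. It remains to find a suitable basis for each term.

**Step 2.** *(The tensor product basis.)* We use the following inequality.

**Lemma 2** (Bernstein inequality.) *Let $g=g_1-g_2$, where $g_i$ is constant on the cells of a dyadic partition $\mathcal P_i$ and $\#\mathcal P_i\le N$. For $0<\tau\le1$,*
$$\sum_{\phi\in\mathcal H}|\langle g,\phi\rangle|^\tau\le2\Lambda_\tau^d\,N^{1-\tau/2}\|g\|^\tau,\qquad\Lambda_\tau=\frac{2\cdot6^\tau}{1-2^{-\tau/2}}.$$

The right side involves only the norm of the difference, which may be much smaller than $\|g_1\|$ and $\|g_2\|$.

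Let $f_i$ be a best approximation $f_{\mathcal P}$ with $\#\mathcal P\le2^i$. Then $f_0=1$ and $\|f_i-f_{i-1}\|\le C2^{-i\sigma}$. Choose $j$ with $\alpha^{-\beta}\le2^j<2\alpha^{-\beta}$. Apply Lemma 2 to each $f_i-f_{i-1}$ with $\tau=\beta$, and put $\Lambda=\Lambda_\beta$. Since $1-\beta/2-\sigma\beta=1/2$,
$$\sum_{\phi\in\mathcal H}|\langle f_j,\phi\rangle|^\beta\le C\Lambda^d\sum_{i=1}^j2^{i/2}\le C\Lambda^d\alpha^{-\beta/2}.$$
Using $\min\{x^2,\alpha\}\le\alpha^{1-\beta/2}|x|^\beta$ and Bessel's inequality, we get
$$\sum_{\phi\in\mathcal H}\min\{\theta_\phi^2,\alpha\}\le2\|f-f_j\|^2+2\sum_{\phi\in\mathcal H}\min\{\langle f_j,\phi\rangle^2,\alpha\}\le C\Lambda^d\alpha^{2r}.$$

The constant and $\mathcal H_D$ span the indicators of all dyadic rectangles of depth at most $D$. Thus (9) gives $\operatorname{dist}(f-1,\operatorname{span}\mathcal H_D)^2\le CK_0(f,\alpha)\le C\alpha^{2r}$. We conclude that
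$$K(f,\mathcal H_D)\le C\Lambda^d\alpha^{2r}.\tag{10}$$

**Step 3.** *(A basis adapted to the top of the tree.)* A dyadic interval of length $2^{-j}$ has an indicator whose univariate Haar coefficients, including the constant term, have $\ell_1$ norm
$$2^{-j}\Big(1+\sum_{i=0}^{j-1}2^{i/2}\Big)\le1.$$
Taking products and rescaling, we obtain for dyadic rectangles $R\subset Q$
$$\sum_{\phi\in\mathcal H(Q)}|\langle1_R,\phi\rangle|\le|Q|^{1/2}.\tag{11}$$
Only atoms whose depth is at most that of $R$ contribute to this sum.

Put $y=N_1/\alpha$ and $N=\lceil y^{\beta/2}\rceil$. By (9) there is a partition $\mathcal P$ of depth at most $D$ with
$$\#\mathcal P\le N,\qquad\|f-f_{\mathcal P}\|^2\le C(N^{-2\sigma}+\alpha N).$$
Cut its tree at depth $a$, and call the resulting partition $\mathcal P_0$. Then $\bar{\mathcal B}(\mathcal P_0)$ belongs to $\mathcal L_{N_1}$, and its span contains $f_{\mathcal P}-1$.

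For each $Q\in\mathcal P_0$, either $f_{\mathcal P}$ is constant on $Q$ or $|Q|=1/N_1$. We bound $\min\{x^2,\alpha\}$ by $\alpha$ on $\mathcal B(\mathcal P_0)$ and by $\alpha^{1/2}|x|$ on the other atoms. By (11),
$$K(f_{\mathcal P},\bar{\mathcal B}(\mathcal P_0))\le\alpha N_1+B_\infty Ny^{-1/2}.$$
Now $\alpha\le y^{-1/2}$ and $\alpha N_1\le\alpha^{2r}\le y^{-r}$. Hence (8) gives
$$K(f,\bar{\mathcal B}(\mathcal P_0))\le C\big(N^{-2\sigma}+Ny^{-1/2}+y^{-r}\big)\le C(\alpha/N_1)^r.\tag{12}$$

**Step 4.** *(A basis adapted to the whole tree.)* Take a best partition with at most $N_1$ cells and cut it at depth $D$, obtaining $\mathcal P$. With $S=\mathcal B(\mathcal P)$ in the definition of $K$, inequality (9) gives
$$K(f,\bar{\mathcal B}(\mathcal P))\le C(N_1^{-2\sigma}+\alpha N_1)\le CN_1^{-2\sigma},\tag{13}$$
because $N_1\le\alpha^{-\beta}$. Since $N_1>\bar m/2$, the bounds (10), (12) and (13) prove (6). □

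### 3.1.1 Proof of Lemma 2

Let $\mathcal M_l$ be the dyadic maximal operator in the variable $x_l$, and put $g^*=\mathcal M_1\cdots\mathcal M_d|g|$. Doob's inequality, applied in each variable, gives $\|g^*\|\le2^d\|g\|$.

**A bound for one coefficient.** Let $\phi\in\mathcal H$ have support $Q=\prod_lQ_l$. Let $E_Q$ be the union of those cells of $\mathcal P_1$ and $\mathcal P_2$ which are contained in $Q$. We claim that
$$|\langle g,\phi\rangle|\le3^d|Q|^{-1/2}\int_{E_Q}g^* .\tag{14}$$

Let $J$ be the set of directions in which $\phi$ has a factor $h_{Q_l}$. In the other directions $Q_l=[0,1)$. Draw independent uniform points $x_l^0\in Q_l^0$ and $x_l^1\in Q_l^1$ for $l\in J$, and $x_l\in[0,1)$ for $l\notin J$. For $\omega\in\{0,1\}^J$, let $x^\omega$ have the coordinates $x_l^{\omega_l}$, $l\in J$, and $x_l$, $l\notin J$. Define the mixed difference
$$\Delta g=\sum_\omega\Big(\prod_{l\in J}(2\omega_l-1)\Big)g(x^\omega).$$
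Then $\langle g,\phi\rangle=|Q|^{1/2}2^{-\#J}E\Delta g$.

For a dyadic rectangle $R$ we have
$$\Delta1_R=\prod_{l\in J}\big(1_{R_l}(x_l^1)-1_{R_l}(x_l^0)\big)\prod_{l\notin J}1_{R_l}(x_l).$$
If this is nonzero, then $R$ contains one of the points $x^\omega$. Moreover, for each $l\in J$ the dyadic interval $R_l$ meets $Q_l$ without containing it, so that $R\subset Q$. Since $g$ is a linear combination of indicators of cells, $\Delta g=0$ unless some $x^\omega$ lies in $E_Q$. Therefore
$$|\Delta g|\le\sum_\omega1_{E_Q}(x^\omega)\sum_{\omega'}|g(x^{\omega'})|.$$

Suppose that $\omega$ and $\omega'$ differ in $s$ positions. Given $x^\omega$, the point $x^{\omega'}$ is obtained by redrawing these $s$ coordinates in the opposite halves of the intervals $Q_l$. The average of a nonnegative function over half of $Q_l$ is at most twice its average over $Q_l$. Hence
$$E\big(|g(x^{\omega'})|\ \big|\ x^\omega\big)\le2^sg^*(x^\omega)\quad\text{almost surely}.$$
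The sum of $2^s$ over $\omega'$ is $3^{\#J}$. The average over $\omega$ of the distributions of $x^\omega$ is uniform on $Q$. This proves (14).

**Summation.** Put $b_R=\|g^*1_R\|$. By (14), the Cauchy–Schwarz inequality and $\tau\le1$,
$$|\langle g,\phi\rangle|^\tau\le3^{d\tau}\sum_{R\in\mathcal P_1\cup\mathcal P_2,\ R\subset Q}(|R|/|Q|)^{\tau/2}\,b_R^\tau .$$
Each $Q$ is the support of at most $2^d$ elements of $\mathcal H$. For fixed $R$, the sum of $(|R|/|Q|)^{\tau/2}$ over dyadic $Q\supset R$ is at most $(1-2^{-\tau/2})^{-d}$. Finally, the cells of each partition are disjoint, so Hölder's inequality gives
$$\sum_{R\in\mathcal P_i}b_R^\tau\le N^{1-\tau/2}\|g^*\|^\tau\le2^{d\tau}N^{1-\tau/2}\|g\|^\tau.$$
Combining these bounds proves the lemma. □

## 3.2 Proof of the lower bound

Fix a library $\mathcal L$ with at most $M$ members. We construct a function with few cells, for which the large coefficients carry little energy in every basis of $\mathcal L$. Choose an integer $q\ge9$, depending only on $\sigma$, such that
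$$\kappa=\tfrac12(1+1/q)<2^{-\beta}.$$
This is possible because $\beta<1$. For $\sigma\ge1/10$ we may take $q=9$.

**Step 1.** *(A random tree.)* Let $N_0$ be a power of two, and let $k,b\ge0$ be integers with
$$qk\le d-1,\qquad b\le\beta k.$$
They will be chosen in Step 4. Put $N=N_02^b$.

Reserve disjoint sets of directions $Z_1,\ldots,Z_k\subset\{2,\ldots,d\}$, each of size $q$. Put $b(\ell)=\min\{b,\lfloor\beta\ell\rfloor\}$. Call the level $t\in\{1,\ldots,k\}$ *branching* if $b(k-t+1)>b(k-t)$. The last $\ell$ levels then contain exactly $b(\ell)$ branching levels, and there are $b$ in all.

Divide the cube into $N_0$ equal slabs $\{x:x_1\in I\}$, and declare them active. At level $t=1,\ldots,k$, every active rectangle draws a direction from $Z_t$, is halved in that direction, and draws one of its two halves. All draws are uniform and independent. At a non-branching level only the drawn half stays active. At a branching level both halves stay active, the drawn half with label 0 and the other with label 1.

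In the end there are $N$ disjoint active rectangles, indexed by $i=(I,\omega)$, where $\omega\in\{0,1\}^b$ is the sequence of labels. To the $i$th rectangle we attach the function
$$\Psi_i(x)=h_I(x_1)\,\psi_{i,1}(x)\cdots\psi_{i,k}(x).$$
Here $\psi_{i,t}(x)=(1\pm h_{[0,1)}(x_l))/\sqrt2$, with $l\in Z_t$, is the normalized indicator of the half taken at level $t$. The functions $\Psi_i$ have disjoint supports, norm one and integral zero. With independent symmetric signs $\varepsilon_i$, let
$$G=\sum_i\varepsilon_i\Psi_i,\qquad\text{so that}\quad\|G\|^2=N,\quad\|G\|_\infty^2=N2^{k-b}.\tag{15}$$

The number of splits in one slab is $\sum_{\ell=1}^k2^{b-b(\ell)}\le k+C2^b$. After one more split of each active rectangle in direction 1, we have a dyadic partition on whose cells $G$ is constant. The number of its cells is at most
$$C(N+kN_0).\tag{16}$$

**Step 2.** *(Fourth moments in an arbitrary basis.)* We prove that for every pre-basis $\mathcal B$,
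$$E\sum_{\phi\in\mathcal B}\langle G,\phi\rangle^4\le C_2N2^{-k},\qquad C_2=3\Big(2+\frac1{1-2^\beta\kappa}\Big).\tag{17}$$
Averaging over the signs bounds the left side by $3\sum_{i,j}\Gamma_{ij}$, where
$$\Gamma_{ij}=\sum_{\phi\in\mathcal B}E\langle\Psi_i,\phi\rangle^2\langle\Psi_j,\phi\rangle^2.$$

Let $U$ be the span of the $N_0$ functions $h_I(x_1)$. Let $V_t\cong\mathbf R^{q+1}$ be the space with the orthonormal basis $1$, $h_{[0,1)}(x_l)$, $l\in Z_t$. Multiplication of functions identifies $U\otimes V_1\otimes\cdots\otimes V_k$ with a subspace of $L_2$. We extend operators on this subspace by zero on its orthogonal complement, and write $[v]$ for the projection onto a unit vector $v$.

For fixed $i$, the vectors $\psi_{i,1},\ldots,\psi_{i,k}$ are independent copies of the vector $\psi$ in Lemma 3 of Appendix B. The matrices $A$ and $\Sigma=E[\psi]$ of that lemma satisfy
$$\operatorname{tr}A^2=\tfrac12,\qquad\operatorname{tr}\Sigma^2=\tfrac\kappa2 .$$
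The only property of $\mathcal B$ which we use is that, for symmetric $S$ of finite rank,
$$\sum_{\phi\in\mathcal B}\langle\phi,S\phi\rangle^2\le\sum_{\phi\in\mathcal B}\|S\phi\|^2\le\operatorname{tr}S^2.\tag{18}$$

Suppose first that $i$ and $j$ lie in the same slab $I$ and that their paths separate at level $t=k-\ell$. For $i=j$ we put $t=k$. Given the first $t$ levels, the remaining factors of $\Psi_i$ and $\Psi_j$ are independent. The conditional expectation of $\langle\Psi_i,\phi\rangle^2$ is
$$Y_i=\big\langle\phi,\big([h_I]\otimes[\psi_{i,1}]\otimes\cdots\otimes[\psi_{i,t}]\otimes\Sigma^{\otimes\ell}\big)\phi\big\rangle.$$
The variables $Y_i$ and $Y_j$ have the same distribution. By the Cauchy–Schwarz inequality and Lemma 3,
$$E\langle\Psi_i,\phi\rangle^2\langle\Psi_j,\phi\rangle^2=EY_iY_j\le EY_i^2\le\big\langle\phi,\big([h_I]\otimes A^{\otimes t}\otimes\Sigma^{\otimes\ell}\big)\phi\big\rangle^2 .$$
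Thus (18) gives $\Gamma_{ij}\le2^{-t}(\kappa/2)^\ell=2^{-k}\kappa^\ell$. For given $i$ and $\ell$ there are at most $2^{b(\ell)}\le2^{\beta\ell}$ such indices $j\ne i$. Pairs in the same slab therefore contribute at most
$$N2^{-k}\Big(1+\sum_{\ell\ge0}(2^\beta\kappa)^\ell\Big)$$
to $\sum_{i,j}\Gamma_{ij}$.

Functions in different slabs are independent, and $\sum_iE[\Psi_i]=2^b\,\mathrm{Id}_U\otimes\Sigma^{\otimes k}$. By (18), pairs in different slabs contribute at most
$$4^bN_0(\kappa/2)^k=N2^{-k}\,2^b\kappa^k\le N2^{-k}.$$
This proves (17).

**Step 3.** *(From one basis to the library.)* Put $w^2=128C_22^{-k}$, with $w>0$, and
$$F_{\mathcal B}(G)=\Big(\sum_{\phi\in\mathcal B}\big(|\langle G,\phi\rangle|-w\big)_+^2\Big)^{1/2}.$$
Since $(|x|-w)_+^2\le x^4/w^2$, inequality (17) gives $EF_{\mathcal B}(G)^2\le N/128$. Hence the event $F_{\mathcal B}(G)\le\sqrt N/8$ has probability at least $1/2$.

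By Bessel's inequality, $|F_{\mathcal B}(G)-F_{\mathcal B}(G')|\le\|G-G'\|$. If two outcomes $G$ and $G'$ differ in at most $N_0/256$ slabs, then
$$\|G-G'\|^2\le4\cdot2^b\cdot N_0/256=N/64.$$
The $N_0$ slabs are independent. Lemma 4 of Appendix B therefore gives
$$P\big(F_{\mathcal B}(G)>\sqrt N/4\big)\le2\exp(-N_0/2^{16}).$$

Suppose that $N_0\ge2^{16}m$. Then this probability is less than $1/M$, so some outcome $G$ satisfies $F_{\mathcal B}(G)\le\sqrt N/4$ for all $\mathcal B\in\mathcal L$. Fix such an outcome. Since $x^2\le4(|x|-w)^2$ when $|x|>2w$,
$$\sum_{\phi\in\mathcal B:\ |\langle G,\phi\rangle|>2w}\langle G,\phi\rangle^2\le N/4\qquad\text{for all }\mathcal B\in\mathcal L.\tag{19}$$

**Step 4.** *(Choice of the parameters.)* Let $m_0$ be the smallest power of two with $m_0\ge2^{16}m$. Let $N$ be the smallest power of two with
$$N\ge\max\Big\{\big(\alpha2^{(d-1)/q}\big)^{-\beta},\ (m_0/\alpha)^{\beta/2},\ m_0\log_2\alpha^{-1}\Big\}.\tag{20}$$
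In particular, $N\ge m_0$. Put
$$k=\max\Big\{0,\Big\lfloor\log_2\frac1{\alpha N^{1/\beta}}\Big\rfloor\Big\},\qquad b=\min\{\lfloor\beta k\rfloor,\log_2(N/m_0)\},\qquad N_0=N2^{-b}.$$
Then $N_0\ge m_0$ and $2^{-k}\le2\alpha N^{1/\beta}$. The three conditions in (20) give, in turn,
$$qk\le d-1,\qquad2^k\le N^{1/\beta}/m_0,\qquad k\le N/m_0;$$
for $k=0$ these inequalities are immediate. Thus Steps 1–3 apply.

We have also
$$2^{k-b}\le2N^{2\sigma},\qquad kN_0\le CN.$$
Indeed, if $b=\log_2(N/m_0)$, then $2^{k-b}\le N^{1/\beta-1}=N^{2\sigma}$ and $kN_0=km_0\le N$. If $b=\lfloor\beta k\rfloor$, then $2^{k-b}\le2\cdot2^{(1-\beta)k}\le2N^{2\sigma}$ and $kN_0\le2k2^{-\beta k}N\le CN$.

For a small constant $\delta>0$, define
$$f=1+\delta N^{-\sigma-1/2}G.$$
By (15), $\|f-1\|=\delta N^{-\sigma}$ and $|f-1|\le\sqrt2\,\delta$. Thus, for small $\delta$, the function $f$ is a density with $1/2\le f\le B_\infty$. By (16) it is represented exactly with at most $C_3N$ cells. With fewer cells the approximation error is still at most $\delta N^{-\sigma}$. Hence $f\in\mathcal A$ when $\delta\le LC_3^{-\sigma}$.

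If $|\langle G,\phi\rangle|\le2w$, then
$$\theta_\phi^2\le512C_2\delta^2N^{-1/\beta}2^{-k}\le1024C_2\delta^2\alpha\le\alpha/4,$$
again for small $\delta$. By (19), every $\mathcal B\in\mathcal L$ therefore satisfies
$$\operatorname{dist}(f-1,\operatorname{span}\mathcal B)^2+\sum_{\phi\in\mathcal B:\ \theta_\phi^2\le\alpha/4}\theta_\phi^2\ \ge\ \tfrac34\,\delta^2N^{-2\sigma}.\tag{21}$$

Each coefficient of the estimator (1) is either zero or larger than $\sqrt\alpha$ in absolute value. When $\theta_\phi^2\le\alpha/4$, its squared error is in both cases at least $\theta_\phi^2$. Consequently $\|\hat f_{\mathcal B}-f\|^2$ is at least the left side of (21), for every sample and every $\mathcal B\in\mathcal L$.

Finally, $N$ is at most twice the maximum in (20), and $m_0\le2^{17}m$. This gives (7) with $\lambda=2^{2r/q}$. □

## 3.3 Proof of Theorem 2

We adapt the recursion of Autin et al. (2010). Here the constants may depend on $d$ and $\mathcal F$, but not on $f\in\mathcal F$.

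Suppose that the risk of the dyadic histogram is at most $C_4\alpha_n^{2r}$ for $n\ge n_0$, where $n_0$ is so large that (5) holds. By Markov's inequality its loss is at most $2C_4\alpha_n^{2r}$ with probability at least $1/2$. This event intersects the event in Lemma 1. Hence there is a partition $\mathcal P$ with
$$\|f-f_{\mathcal P}\|^2\le2C_4\alpha_n^{2r},\qquad\alpha_n\#\mathcal P\le C_1K_0(f,\alpha_n).\tag{22}$$

Choose $T\ge2$ with $C_1T^{-\beta}\le1/2$. We have $\alpha_n\to0$ and $\alpha_{n+1}/\alpha_n\to1$. Thus there is $u_0>0$ such that for each $0<u\le u_0$, some $n\ge n_0$ satisfies $Tu\le\alpha_n\le2Tu$. Put $\bar K(u)=u^{-2r}K_0(f,u)$. The partition in (22) shows that
$$\bar K(u)\le2C_4(2T)^{2r}+C_1(u/\alpha_n)^\beta\bar K(\alpha_n)\le2C_4(2T)^{2r}+\tfrac12\bar K(\alpha_n).$$
After finitely many iterations the argument lies in $(u_0,1]$, where $\bar K\le(B_\infty+1)u_0^{-2r}$. It follows that $K_0(f,u)\le C_5u^{2r}$ for all $0<u\le1$.

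For $N\ge C_5$ take $u=(C_5/N)^{1/\beta}$. A partition attaining $K_0(f,u)$ has at most $C_5u^{-\beta}=N$ cells, and its squared error is at most $C_5(C_5/N)^{2\sigma}$. For $N<C_5$ we use $\|f-1\|^2\le B_\infty$. Thus $\mathcal F\subset\mathcal A_\sigma(L,B_\infty)$ for some $L$. The bound for $\hat f_{\mathcal H_D}$ now follows from Lemma 1 and (10). □

# A Oracle inequalities

## A.1 An event of large probability

Write $\nu_n(g)=n^{-1}\sum_ig(X^i)-\int gf$ and $z=\log(2d)\log n$. By (5), $n\alpha\ge C_0z$. For large $C_0$ this implies $\alpha\ge1/n$. Using (2), we have
$$n\le e^{2z},\qquad4d\le e^{3z},\qquad\#\mathcal D\le e^{4z}.$$
Bernstein's probability inequality gives, for bounded $g$ and $t>0$,
$$P(\nu_n(g)>t)\le\exp\Big(-\frac{nt^2}{2B_\infty\|g\|^2+4\|g\|_\infty t/3}\Big).\tag{23}$$

Let $\Omega_1$ be the event that $|\nu_n(\phi)|\le\sqrt\alpha/2$ for all $\phi\in\mathcal D$. By (2) and (23),
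$$P(\Omega_1^c)\le2e^{4z}\exp\{-n\alpha/(11B_\infty)\}.$$

Let $\mathcal P_*$ minimize $\|f-f_{\mathcal P}\|^2+\alpha\#\mathcal P$ over partitions of depth at most $D$, and let $K_*$ be the minimum. By (9), $K_*\le(1+2B_\infty^2)K_0(f,\alpha)$. Let $\Omega_2$ be the event that, for all dyadic partitions $\mathcal P$,
$$2\nu_n(f_{\mathcal P}-f_{\mathcal P_*})\le\tfrac14\|f_{\mathcal P}-f_{\mathcal P_*}\|^2+\tfrac14\alpha\#\mathcal P.$$
Apply (23) with $g=f_{\mathcal P}-f_{\mathcal P_*}$ and $t=(\|g\|^2+\alpha\#\mathcal P)/8$. Since $\|g\|_\infty\le B_\infty$, the denominator is at most $18B_\infty t$. Therefore
$$P(\Omega_2^c)\le\sum_{N\ge1}e^{3zN}\exp\{-n\alpha N/(144B_\infty)\}.$$

Both estimators in Lemma 1 have the form $1+\sum_{\phi\in S}\hat\theta_\phi\phi$ for a pre-basis $S\subset\mathcal D$. Their losses never exceed
$$\|f-1\|^2+\sum_{\phi\in\mathcal D}\nu_n(\phi)^2\le B_\infty+4e^{6z}.$$
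Put $\Omega=\Omega_1\cap\Omega_2$. Since $z\ge(\log2)^2$, we can choose $C_0$, depending only on $B_\infty$, so large that
$$(B_\infty+4e^{6z})P(\Omega^c)\le e^{-2z}\le\alpha.$$
Then $P(\Omega)\ge3/4$, and $\Omega^c$ contributes at most $\alpha$ to each risk.

## A.2 Proof of Lemma 1

We work on the event $\Omega$.

**Thresholding.** If $\phi$ is retained in (1), then $\theta_\phi^2>\alpha/4$ and the squared error of its coefficient is at most $\alpha/4$. If $\phi$ is discarded, then $\theta_\phi^2\le9\alpha/4$. In both cases the squared error is at most $3\min\{\theta_\phi^2,\alpha\}$. Summing over $\phi$ gives the first assertion.

**Histogram.** Put $\hat N=\#\hat{\mathcal P}$, $\hat b=\|f-f_{\hat{\mathcal P}}\|^2$, $b_*=\|f-f_{\mathcal P_*}\|^2$, and
$$\hat v=\|\hat f_{\rm hist}-f_{\hat{\mathcal P}}\|^2=\nu_n(\hat f_{\rm hist}-f_{\hat{\mathcal P}})=\sum_{\phi\in\mathcal B(\hat{\mathcal P})}\nu_n(\phi)^2\le\tfrac14\alpha\hat N.$$
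The loss equals $\hat b+\hat v$.

By the definition of $\hat{\mathcal P}$,
$$\gamma_n(\hat f_{\rm hist})+\alpha\hat N\le\gamma_n(f_{\mathcal P_*})+\alpha\#\mathcal P_*.$$
Since $\gamma_n(g)=\|g-f\|^2-\|f\|^2-2\nu_n(g)$, this gives
$$\hat b-\hat v+\alpha\hat N\le K_*+2\nu_n(f_{\hat{\mathcal P}}-f_{\mathcal P_*})\le K_*+\tfrac12(\hat b+b_*)+\tfrac14\alpha\hat N.$$
Using $2\hat v\le\alpha\hat N/2$ and $b_*\le K_*$, we get $\frac12\hat b+\hat v+\frac14\alpha\hat N\le\frac32K_*$. Hence, on $\Omega$,
$$\|\hat f_{\rm hist}-f\|^2+\alpha\hat N\le6K_*\le6(1+2B_\infty^2)K_0(f,\alpha).$$
The remaining assertions follow, because $\alpha\le K_0(f,\alpha)$. □

# B Auxiliary lemmas

## B.1 A fourth moment inequality

Recall that $[v]$ denotes the projection onto a unit vector $v$.

**Lemma 3** *Let $q\ge9$, and let $e_0,\ldots,e_q$ be the standard basis of $\mathbf R^{q+1}$. Let $\psi$ be uniformly distributed on the $2q$ vectors $(e_0\pm e_l)/\sqrt2$, $1\le l\le q$. Put*
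$$A=\tfrac12\operatorname{diag}(1,q^{-1/2},\ldots,q^{-1/2}),\qquad\Sigma=E[\psi]=\tfrac12\operatorname{diag}(1,q^{-1},\ldots,q^{-1}).$$
*Let $\psi_1,\ldots,\psi_t$ be independent copies of $\psi$, and let $S$ be positive semidefinite on a Euclidean space $W$. Then for every $u\in(\mathbf R^{q+1})^{\otimes t}\otimes W$,*
$$E\big\langle u,([\psi_1]\otimes\cdots\otimes[\psi_t]\otimes S)u\big\rangle^2\le\big\langle u,(A^{\otimes t}\otimes S)u\big\rangle^2 .$$

*Proof.* For $v\in\mathbf R^{q+1}$ put $s=\sum_{l\ge1}v_l^2$. Since $6/q\le2/\sqrt q$,
$$E\langle v,\psi\rangle^4=\frac14\Big(v_0^4+\frac6qv_0^2s+\frac1q\sum_{l\ge1}v_l^4\Big)\le\frac14\Big(v_0^2+\frac s{\sqrt q}\Big)^2=\langle v,Av\rangle^2.$$

Let $t=1$. Take orthonormal eigenvectors $w_j$ of $S$, with eigenvalues $s_j\ge0$, and write $u=\sum_ju_j\otimes w_j$. Then $\langle u,([\psi]\otimes S)u\rangle=\sum_js_j\langle u_j,\psi\rangle^2$. By Minkowski's inequality, the $L_2$ norm of this random variable is at most
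$$\sum_js_j\langle u_j,Au_j\rangle=\langle u,(A\otimes S)u\rangle.$$

For general $t$ we replace the factors $[\psi_i]$ by $A$ one at a time, conditioning on the others. At each stage the tensor product of the remaining factors is positive semidefinite, so the case $t=1$ applies. □

## B.2 Concentration in the Hamming distance

The following consequence of the bounded differences inequality is well known.

**Lemma 4** *Let $\xi=(\xi_1,\ldots,\xi_N)$ have independent coordinates, each with finitely many values, and suppose that $P(\xi\in\mathcal G)\ge1/2$. Let $\varrho$ be the smallest number of coordinates of $\xi$ which must be changed to reach $\mathcal G$. Then $P(\varrho\ge s)\le2\exp(-s^2/N)$ for $s>0$.*

*Proof.* Changing one coordinate changes $\varrho$ by at most one. By McDiarmid (1989), each of the events $\varrho\ge E\varrho+x$ and $\varrho\le E\varrho-x$ has probability at most $\exp(-2x^2/N)$, for $x\ge0$. Thus
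$$P(\varrho=0)\,P(\varrho\ge s)\le\exp\Big(-\frac{2(E\varrho)^2+2(s-E\varrho)_+^2}N\Big)\le\exp(-s^2/N).$$
Since $P(\varrho=0)\ge1/2$, the lemma follows. □
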